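# Gradient Descent for Logistic Regression Generalizes Optimally Beyond the Critical Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test error of *gradient descent* (GD) for logistic regression, with $\ell_2$-regularization $\lambda\ge0$, on a $d$-dimensional Gaussian mixture whose labels are correct with probability $(1+\beta)/2$. For small $\beta$, we show that the stepsize at which the minimizer loses stability is also a sharp *statistical* threshold. Below it, GD needs $\Omega(d/(\beta^2\varepsilon))$ samples to reach excess error $\varepsilon$, however the regularization, stepsize schedule and stopping time are tuned. For every fixed stepsize between the threshold and $2/\lambda$, GD settles on a two-cycle, and its odd iterates need only $O(d/\varepsilon+1/\beta^2)$ samples. This is minimax optimal. The cause is an exact identity, valid for all stepsizes, which shows that the oscillation of GD clusters the features by maximum likelihood. A polynomial gap persists when the features have identity covariance. Under feature-dependent noise of any rate below $1/2$, the gap is between consistency and inconsistency. These results answer a question of Wu, Marion and Bartlett (2025).

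## 1 Introduction

Given data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and $\lambda\ge0$, *logistic regression* minimizes

$$\widetilde{\mathcal L}(w):=\frac1n\sum_{i=1}^n\ln\big(1+\exp(-y_ix_i^\top w)\big)+\frac\lambda2\|w\|^2. \tag{1}$$

We study *gradient descent* with stepsize $\eta>0$,

$$w_{t+1}:=w_t-\eta\nabla\widetilde{\mathcal L}(w_t),\qquad w_0=0. \tag{GD}$$

For separable data, Wu, Marion and Bartlett (2025) proved that large stepsizes speed up GD on (1). They also located a critical stepsize beyond which GD fails to converge. The gain in their work is computational: large and small stepsizes reach the same minimizer and get the same population risk bound. They asked for a natural statistical setting in which large stepsizes give *better generalization*.

Convexity makes this question hard. The usual explanation in deep learning is that large stepsizes select flat minima, but a strictly convex objective has no minima to select from. A convincing answer must also beat small stepsizes with the best regularization and the best early stopping.

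We find such an answer beyond the critical stepsize, where GD does not minimize (1) at all.

**Contributions.** We consider a Gaussian mixture with label noise. Table 1 summarizes the first two results.

1. Above the critical stepsize, GD attains the minimax sample complexity in $O(\ln n)$ steps. Below it, no tuning avoids a multiplicative cost of $1/\beta^2$. For $\beta=d^{-1/2}$, this is a gap between $d$ and $d^2$ samples. Inside the gap, **the test error drops from chance level to the Bayes error as the stepsize crosses the threshold**.
2. A polynomial gap remains when the features have identity covariance. So the effect is **not explained by power iteration** on the Hessian.
3. For every dataset and every $\eta<2/\lambda$, GD **increases a Gaussian mixture likelihood of the unlabeled features**, up to an explicit label term. The stepsize sets the variance of the mixture.
4. Under feature-dependent noise of any fixed rate, a supercritical stepsize is consistent, while the classical stepsizes and the whole regularization path can be inconsistent.

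*Table 1: Samples needed for excess error $\varepsilon$ with probability $0.9$, for small $\beta,\varepsilon$ and large $d$. Here $v$ is the feature variance along the signal direction.*

| Method | Sample size | Result |
|---|---|---|
| GD below the threshold, optimally tuned | $\Omega(d/(\beta^2\varepsilon))$ | Theorem 3 |
| GD above the threshold, $v>1$ | $O(d/\varepsilon+1/\beta^2)$ | Theorem 1 |
| GD above the threshold, $v=1$ | $O(d/\varepsilon+d/\beta^{3/2}+1/\beta^2)$ | Theorem 5 |
| Any estimator | $\Omega(d/\varepsilon+1/\beta^2)$ | Proposition 2 |

**Notation.** We write $w_\lambda$ for the minimizer of (1), when it exists, and $\Phi$ for the standard normal distribution function. We read $2/\lambda$ as $\infty$ when $\lambda=0$. The failure probability $\delta$ always lies in $(0,1/2)$. We write $f\asymp g$ if $f/g$ lies between two positive constants, and $f\ll g$ if $f/g\to0$.

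### 1.1 Related work

**Logistic regression with large stepsizes.** Wu et al. (2024) proved acceleration for separable data without regularization. Crawshaw and Liu (2026), Gong and Li (2026) and Wen et al. (2026) sharpened the bounds on the length of the oscillatory phase. For nonseparable data, Meng et al. (2024) constructed stable cycles and observed period doubling and chaos. These works concern optimization, where a cycle is a failure. We study the test error on the cycle.

**Statistical benefits of large stepsizes.** Li et al. (2019) and Lu et al. (2024) proved benefits for stochastic training of two-layer networks. The closest convex results are by Nakkiran (2020), Wu et al. (2021) and Beugnot et al. (2022). They treat quadratic objectives and compare runs stopped at the same training loss. We compare against all stopping times and all regularization levels, and obtain a gap in sample complexity with a matching minimax bound.

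**Edge of stability and two-cycles.** Near the stability threshold (Cohen et al., 2021), GD is known to oscillate along the top Hessian eigenvector (Arora et al., 2022; Damian et al., 2023). Chen and Bruna (2023) proved convergence to two-cycles in special models. Litman (2026) characterized two-cycles as critical points of a functional of their center and amplitude. Our potential is, up to sign, his functional with the center at zero. What we add is its monotonicity for even convex objectives and its reading as a likelihood.

**Mixtures and label noise.** Noisy mixtures are a standard model in the study of benign overfitting (Chatterji and Long, 2021). It is classical that unlabeled data can determine the clusters, leaving only a sign to the labels (Castelli and Cover, 1995). Algorithms designed to exploit this include EM (Xu et al., 2016; Balakrishnan et al., 2017; Wu and Zhou, 2021) and self-training (Frei et al., 2022). Our finding is that unmodified GD on a convex supervised loss does so as well.

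## 2 Large stepsizes improve generalization

**Assumption 1 (Noisy mixture).** *Let $d\ge2$, let $w^*$ be a unit vector, and let $r,\sigma>0$ satisfy $v:=r^2+\sigma^2\ge1$. The data are independent copies of $(x,y)$, generated as follows.*

- **A.** *$x=\xi w^*+z$ with $\xi=rs+\sigma g$. The uniform sign $s$, the scalar $g\sim N(0,1)$ and the vector $z\sim N(0,I-w^*w^{*\top})$ are independent.*
- **B.** *The label $y$ is $s$, flipped independently with probability $(1-\beta)/2$, where $\beta\in(0,1]$.*

The choice $\sigma=1$ gives the spherical mixture $x\sim N(rsw^*,I)$. The choice $v=1$ gives features with identity covariance.

Write $w=pw^*+q$ with $q\perp w^*$, and let $\theta(w)$ be the angle between $w$ and $w^*$. For $w\ne0$, the test error and the excess error are

$$\operatorname{err}(w):=\Pr(s\,x^\top w\le0)=\Phi\Big(\frac{-rp}{\sqrt{\sigma^2p^2+\|q\|^2}}\Big),\qquad \mathcal E(w):=\operatorname{err}(w)-\operatorname{err}(w^*)\asymp\theta(w)^2. \tag{2}$$

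The constants in (2) depend only on $(r,\sigma)$, and $w^*$ is the Bayes classifier. The error on noisy test labels is $(1-\beta)/2+\beta\operatorname{err}(w)$, so it ranks classifiers in the same way.

Define the *critical stepsize*

$$\eta_{\rm crit}:=\frac{2}{\lambda+v/4}.$$

When $\beta$ and $d/n$ are small, this equals the stability threshold $2/\|\nabla^2\widetilde{\mathcal L}(w_\lambda)\|$ up to a factor $1+o(1)$ (Lemmas A.1–A.3).

### 2.1 Matching the minimax rate above the critical stepsize

Our main theorem covers every stepsize between $\eta_{\rm crit}$ and the trivial blow-up threshold $2/\lambda$. It is proved in Appendix B.2.

**Theorem 1 (Generalization with large stepsizes).** *Suppose Assumption 1 holds with $v>1$. Fix $\lambda\ge0$ and $\eta\in(\eta_{\rm crit},2/\lambda)$. There is a constant $C$, depending only on $(r,\sigma,\lambda,\eta)$, such that if*

$$\beta\le\frac1C\qquad\text{and}\qquad n\ge C\Big(d+\frac{\ln(1/\delta)}{\beta^2}\Big),$$

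*then the following hold with probability at least $1-\delta$.*

- **Oscillation.** *GD converges to a cycle of period two.*
- **Generalization.** *For every odd $t\ge C\ln n$,*
$$\mathcal E(w_t)\le C\,\frac{d+\ln(1/\delta)}{n}.$$

The error bound does not involve $\beta$, and no tuning is needed. For example, $\lambda=0$ and $\eta=8$ are admissible whenever $v>1$. Neither the error bound nor the sample size requirement can be improved (Appendix C.2).

**Proposition 2 (Minimax lower bound).** *Suppose Assumption 1 holds with $\beta\le1/2$ and $d\ge C$, where $C$ depends only on $(r,\sigma)$. For every estimator $\hat w$,*

$$\sup_{w^*}\Pr\Big(\mathcal E(\hat w)\ge\frac1C\min\Big\{1,\frac dn\Big\}\Big)\ge\frac12,\qquad \sup_{w^*}\Pr\Big(\operatorname{err}(\hat w)\ge\frac12\Big)\ge\frac14e^{-4n\beta^2}.$$

**A lower bound for small stepsizes.** The next theorem holds simultaneously over all hyperparameters. They may therefore be chosen with knowledge of both the data and $w^*$. The proof is in Appendix C.1.

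**Theorem 3 (Generalization with small stepsizes).** *Suppose Assumption 1 holds, and fix $\alpha\in(0,1/2]$. There is a constant $C$, depending only on $(r,\sigma,\alpha)$, with the following property. Let $\beta\le1/C$, $n\ge Cd$ and $d\ge C\ln(1/\delta)$. With probability at least $1-\delta$, for every $\lambda\ge0$, every schedule $0<\eta_t\le(1-\alpha)\eta_{\rm crit}$, and every $w\in\{w_1,w_2,\dots\}\cup\{w_\lambda\}$,*

$$\mathcal E(w)\ge\frac1C\min\Big\{1,\frac{d}{\beta^2n}\Big\},\qquad \Big|\operatorname{err}(w)-\frac12\Big|\le C\Big(\beta\sqrt{\frac nd}+\sqrt{\frac dn}+\sqrt{\frac{\ln(1/\delta)}{d}}\Big).$$

Applying Theorems 1 and 3 with $\delta\to0$ slowly gives a phase transition.

**Corollary 4 (A sharp transition).** *Fix $(r,\sigma,\lambda,\eta)$ with $v>1$. Let $d\to\infty$ with $d+1/\beta^2\ll n\ll d/\beta^2$. The following limits hold in probability.*

- *If $\eta<\eta_{\rm crit}$, then $\operatorname{err}(w_t)\to1/2$, uniformly over $t\ge1$.*
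- *If $\eta_{\rm crit}<\eta<2/\lambda$, then $\operatorname{err}(w_t)\to\operatorname{err}(w^*)$, uniformly over odd $t\ge C\ln n$.*

In this range of sample sizes, GD learns exactly when it fails to converge, leaving aside the boundary value $\eta_{\rm crit}$.

**Limitations.** The parity of $t$ matters, since the even iterates point close to $-w^*$. The gain is in classification error, and we claim none in logistic risk. The constant in Theorem 1 is independent of the dimension, but it comes from a compactness argument in the plane and is not explicit.

### 2.2 Improved generalization under identity covariance

When $v>1$, the direction $w^*$ is the top eigenvector of the feature covariance. One might then suspect that unstable GD merely runs the power method. When $v=1$, the population Hessian at the origin is a multiple of the identity and carries no information about $w^*$. Large stepsizes still help, as we prove in Appendix B.3.

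**Theorem 5 (Identity covariance).** *Suppose Assumption 1 holds with $v=1$. Then Theorem 1 remains true if its conditions on $n$ and $t$ are replaced by*

$$n\ge C\Big(\frac{d}{\beta^{3/2}}+\frac{\ln(1/\delta)}{\beta^2}\Big),\qquad t\ge C\big(\ln n+\beta^{-1/2}\big).$$

Theorem 3 also covers $v=1$, so the gap remains polynomial. We do not claim that the exponent $3/2$ is tight.

### 2.3 Technical overview

**Separating features from labels.** Let $\phi(a):=\ln(2\cosh(a/2))$. The logistic loss is an even function plus a linear one (see Patrini et al., 2016). Hence

$$\widetilde{\mathcal L}(w)=F(w)-\langle b,w\rangle,\qquad F(w):=\frac1n\sum_{i=1}^n\phi(x_i^\top w)+\frac\lambda2\|w\|^2,\qquad b:=\frac1{2n}\sum_{i=1}^ny_ix_i. \tag{3}$$

The function $F$ is even, convex and independent of the labels. The following identity replaces the descent lemma.

**Theorem 6 (Reflection identity).** *Let $F$ be any even, convex, differentiable function, with Bregman divergence $D_F(u,w):=F(u)-F(w)-\langle\nabla F(w),u-w\rangle\ge0$. For any $\eta>0$, let*

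$$M(w):=\|w\|^2/\eta-F(w).$$

*Then for any $b$, GD on $F-\langle b,\cdot\rangle$ satisfies*

$$M(w_{t+1})=M(w_t)-D_F(-w_{t+1},w_t)+\langle b,\,w_t+w_{t+1}\rangle.$$

*If $F$ is given by (3) and $\tau:=8/\eta-4\lambda>0$, then $M(w)$ is, up to an additive constant, the average negative log-likelihood of $x_1,\dots,x_n$ under*

$$\tfrac12N(\tau w/2,\tau I)+\tfrac12N(-\tau w/2,\tau I).$$

*Proof.* By evenness,

$$D_F(-w_{t+1},w_t)=F(w_{t+1})-F(w_t)+\langle\nabla F(w_t),w_t+w_{t+1}\rangle.$$

Substituting $\nabla F(w_t)=(w_t-w_{t+1})/\eta+b$ gives the identity. The negative log-density of the mixture at $x$ is $\tau\|w\|^2/8-\phi(x^\top w)$ plus a term free of $w$. Finally, $\tau/8=1/\eta-\lambda/2$. ∎

When $b=0$, the potential $M$ is thus nonincreasing for *every* stepsize. The condition $\eta>\eta_{\rm crit}$ is equivalent to $\tau<v$. This is the critical temperature of Rose et al. (1990), below which the fitted mixture splits into two clusters.

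**Intuition for Theorem 1.** The sign-corrected iterates $u_t:=(-1)^{t+1}w_t$ satisfy

$$u_{t+1}=u_t-\eta\nabla M(u_t)+(-1)^t\eta b.$$

They descend $M$, whose population minimizers are two opposite multiples of $w^*$. The labels only have to choose between the two, which takes about $1/\beta^2$ samples. With a small stepsize, GD is instead close to a well-conditioned linear function of $b$. It then inherits the signal-to-noise ratio $\beta\sqrt{n/d}$ of $b$.

**Challenges.** Three difficulties arise.

- A large step might reverse the sign of the signal. We rule this out on a sublevel set of the population potential that GD never leaves.
- When all directions are unstable, GD may first approach a sphere of saddle points orthogonal to $w^*$. Theorem 6 shows that only a bounded number of steps are spent away from stationary points, so a local analysis near them suffices.
- The initial signal $\beta$ can be far below the uniform sampling error $\sqrt{d/n}$. We therefore compare GD with a run from which the signal coordinate is deleted. This adapts the auxiliary sequences of Chen et al. (2019) and Wu and Zhou (2021).

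## 3 Benefits of large stepsizes at every noise level

The gap in Section 2 grows as the noise rate approaches $1/2$. If the noise may depend on the features, a gap appears at every noise rate.

**Assumption 2 (Bounded noise).** *The features satisfy Assumption 1A with $v>1$. Given $(x,s)$, the label is $s$ flipped with probability $(1-\beta(x))/2$, where $\beta(x)\in[\beta,1]$ and $\beta\in(0,1)$.*

Minimizers of convex losses are known to be sensitive to label noise (Long and Servedio, 2010; Awasthi et al., 2015). The next theorem, proved in Appendix D, shows that GD on such a loss need not be.

**Theorem 7 (Consistency under bounded noise).** *There is a constant $C$, depending only on $(r,\sigma,\beta)$, such that for $n\ge C(d+\ln(1/\delta))$ each of the following holds with probability at least $1-\delta$.*

- **Above the threshold.** *Take any $\beta(\cdot)$ as in Assumption 2. Let $\lambda=\sqrt n$ and $\eta=2/(\lambda+(1+v)/8)$. Then $\mathcal E(w_t)\le C(d+\ln(1/\delta))/n$ for every odd $t\ge C\sqrt n\ln n$.*
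- **Below the threshold.** *For one fixed $\beta(\cdot)$ as in Assumption 2, we have $\mathcal E(w_t)\ge1/C$ for all $\lambda\ge0$, $\eta\le\eta_{\rm crit}/2$ and $t\ge1$. The same bound holds for every minimizer $w_\lambda$.*

Unlike Theorem 1, the first claim uses a tuned pair $(\lambda,\eta)$. The strong regularization shrinks the center of the cycle, which depends on the labels. The stepsize preserves its amplitude, which is determined by the features.

## 4 Concluding remarks

We showed that the stability threshold of GD can separate statistically suboptimal learning from optimal learning, even for a strictly convex objective. Beyond the threshold, the oscillation extracts information from the features that no point on the regularization path uses.

We leave three questions open. What is the exact sample complexity of GD under identity covariance? Is there a useful analogue of Theorem 6 for the multiclass loss, whose label-free part is not even? Does oscillation play a similar unsupervised role in neural networks?

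## A Basic lemmas

The positive constants $C,c$ may change from line to line. In this appendix they depend only on $(r,\sigma)$. Later they may also depend on the parameters allowed by the theorem being proved.

Let $P:=I-w^*w^{*\top}$, $b_\parallel:=\langle b,w^*\rangle$ and $b_\perp:=Pb$. Let $\bar F:=\mathbb EF$ and $E:=\nabla F-\nabla\bar F$. The map $E$ is odd and does not depend on $\lambda$. We use $\phi'(a)=\frac12\tanh(a/2)$ and $\phi''(a)=\frac14\operatorname{sech}^2(a/2)$. This appendix needs only Assumption 1A.

**Lemma A.1 (Population gradient).** *For $w=pw^*+q$,*

$$\nabla\bar F(w)=(\lambda+A(w))\,p\,w^*+(\lambda+B(w))\,q,$$

*where $A$ and $B$ are smooth Lipschitz functions of $(p,\|q\|)$ that do not depend on $d$ or $\lambda$. Moreover:*

1. *$0<vB\le A\le v/4$, and $A=vB$ when $p=0$. For every $R$ there is $c_R>0$ such that $A-vB\ge c_Rp^2$ on $\{\|w\|\le R\}$.*
2. *$|A(w)-v/4|+|B(w)-1/4|\le C\|w\|^2$, and $\nabla^2\bar F$ is $C$-Lipschitz.*
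3. *For $q\perp w^*$, the matrix $\nabla^2\bar F(q)$ commutes with $P$. Its eigenvalues on the range of $P$ lie in $[\lambda,\lambda+B(q)]$.*

*Proof.* Let $\varsigma^2:=\sigma^2p^2+\|q\|^2$ and $h_\varsigma(m):=\mathbb E\phi''(m+\varsigma g)$. The function $h_\varsigma$ is even, with values in $(0,1/4]$. We have $\mathbb E[s\phi'(x^\top w)]=\mathbb E\phi'(rp+\varsigma g)=\int_0^{rp}h_\varsigma$. Gaussian integration by parts then gives the formula, with

$$B=h_\varsigma(rp),\qquad A=\sigma^2h_\varsigma(rp)+r^2\int_0^1h_\varsigma(trp)\,dt.$$

These are smooth and Lipschitz because $\varsigma g$ has the law of $\sigma pg+\|q\|g'$, with $g'$ an independent copy of $g$.

Note that $\phi'''$ is odd and negative on $(0,\infty)$. For $\varsigma>0$, let $\varphi_\varsigma$ be the $N(0,\varsigma^2)$ density. Then for $m>0$,

$$h_\varsigma'(m)=\int_0^\infty\phi'''(t)\big(\varphi_\varsigma(t-m)-\varphi_\varsigma(t+m)\big)dt<0,\qquad h_\varsigma''(0)=\frac{\mathbb E[g\phi'''(\varsigma g)]}{\varsigma}<0.$$

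Both signs also hold for $h_0=\phi''$. So $-h_\varsigma'(m)/m$ extends to a positive continuous function of $(m,\varsigma)$, which is bounded below on compact sets. Claim 1 follows from

$$A-vB=r^2\int_0^1\big(h_\varsigma(trp)-h_\varsigma(rp)\big)dt.$$

Claim 2 follows from $|\phi''(a)-1/4|\le a^2/16$, the boundedness of $\phi'''$, and $\mathbb E|\nu^\top x|^3\le C$ for unit vectors $\nu$.

For claim 3, $\mathbb E[\phi''(z^\top q)\xi z]=0$, because $\xi$ is centered and independent of $z$. On the range of $P$, the eigenvalues of $\mathbb E[\phi''(z^\top q)zz^\top]$ are among $B(q)$ and $\mathbb E[g^2\phi''(\|q\|g)]$. The latter is at most $B(q)$, since $g^2$ increases with $|g|$ while $\phi''(\|q\|g)$ does not. ∎

**Lemma A.2 (Concentration).** *Let $n\ge d+\ln(1/\delta)$ and $\epsilon_n:=C_0\sqrt{(d+\ln(1/\delta))/n}$ for a large constant $C_0$. For any label distribution, with probability at least $1-\delta/2$,*

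$$\sup_w\|E(w)\|\le\epsilon_n,\qquad \sup_w\|\nabla E(w)\|\le\epsilon_n,$$

$$\|b-\mathbb Eb\|\le\epsilon_n,\qquad |b_\parallel-\mathbb Eb_\parallel|\le C_0\sqrt{\ln(1/\delta)/n}.$$

*Proof.* The bounds on $b$ hold because $yx$ is a sub-Gaussian vector.

For the other two, fix a unit vector $\nu$ and $k\in\{1,2\}$. Let $f(x):=(\nu^\top x)^k$ and

$$Y:=\sup_S\Big|\frac1n\sum_if(x_i)1_S(x_i)-\mathbb E f(x)1_S(x)\Big|,$$

where $S$ ranges over the sets $\{x:x^\top w>t\}$. For a class of sets of VC dimension $V$, such a supremum has mean at most $C\|f\|_{L_2}\sqrt{V/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $\mathbb EY\le C\sqrt{d/n}$.

The $i$-th increment of the Doob martingale of $Y$ is bounded in absolute value by $(|f(x_i)|+\mathbb E|f(x)|)/n$. It is therefore conditionally subexponential with norm at most $C/n$. Multiplying the conditional moment generating functions gives Bernstein's bound: with probability at least $1-e^{-u}$,

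$$Y\le\mathbb EY+C\big(\sqrt{u/n}+u/n\big).$$

Take $u=C(d+\ln(1/\delta))$ and a union bound over $k$ and over a $1/4$-net of at most $9^d$ vectors $\nu$. Finally, use

$$\phi'(x^\top w)=-\tfrac12+\int\phi''(t)1\{x^\top w>t\}\,dt,\qquad \phi''(x^\top w)=\int\phi'''(t)1\{x^\top w>t\}\,dt.$$

Both $\phi''$ and $\phi'''$ are integrable, and $\mathbb R^d$ is one of the sets $S$. This bounds $|\nu^\top E(w)|$ and $|\nu^\top\nabla E(w)\nu|$ for all $w$ and all $\nu$ in the net. Passing to norms costs a factor of two. ∎

From now on we work on the event of Lemma A.2. Let $H:=\nabla^2\bar F(0)$, which has eigenvalue $\lambda+v/4$ along $w^*$ and $\lambda+1/4$ on the range of $P$. By Lemmas A.1 and A.2, the remainder $R(w):=\nabla F(w)-Hw$ satisfies

$$\|R(w)\|\le(\epsilon_n+C\|w\|^2)\|w\|,\qquad \|PR(w)\|\le\epsilon_n\|w\|+C\|w\|^2\|q\|. \tag{4}$$

Define the population map

$$T(u):=\eta\nabla\bar F(u)-u=a(u)\,p\,w^*+a_\perp(u)\,q,\qquad a:=\eta(\lambda+A)-1,\quad a_\perp:=\eta(\lambda+B)-1.$$

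Lemma A.1 gives $-1<a_\perp\le a\le a(0)$.

**Lemma A.3 (Centering at the minimizer).** *If $\epsilon_n+\|b\|\le c$, then $w_\lambda$ exists, is unique, and satisfies $\|w_\lambda\|\le9\|b\|$. Whenever $w_\lambda$ exists, the sequence $U_t:=(-1)^{t+1}(w_t-w_\lambda)$ has $U_0=w_\lambda$ and*

$$\|U_{t+1}-T(U_t)\|\le\eta\big(\epsilon_n+C\|w_\lambda\|\big)\|U_t\|.$$

*Proof.* Almost surely the features span $\mathbb R^d$, so $F$ is strictly convex. By (4), on the sphere $\|w\|=9\|b\|$ we have $\langle\nabla\widetilde{\mathcal L}(w),w\rangle\ge\|w\|^2/8-\|b\|\|w\|>0$. So the minimizer lies inside this sphere.

For the second claim, let $D:=w_t-w_\lambda$. Then

$$\nabla\widetilde{\mathcal L}(w_t)=\int_0^1\nabla^2F(w_\lambda+\varrho D)D\,d\varrho,\qquad \nabla\bar F(D)=\int_0^1\nabla^2\bar F(\varrho D)D\,d\varrho.$$

The two Hessians differ by at most $\epsilon_n+C\|w_\lambda\|$. The claim follows because $T$ is odd. ∎

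## B Upper bounds above the critical stepsize

Fix $\eta\in(\eta_{\rm crit},2/\lambda)$, so that $a(0)>1$. Write $u_t:=(-1)^{t+1}w_t=p_tw^*+q_t$. Then

$$u_{t+1}=T(u_t)+\eta E(u_t)+(-1)^t\eta b,\qquad u_0=0. \tag{5}$$

Let

$$\omega:=\epsilon_n+\beta+\beta^{-1}\sqrt{\ln(1/\delta)/n}.$$

By enlarging the constant in Theorem 1 or 5, we may take $\omega$ as small as we wish. Since $\mathbb Eb=\beta rw^*/2$, we have

$$b_\parallel\asymp\beta,\qquad\|b_\perp\|\le\epsilon_n,\qquad\|u_{t+1}-T(u_t)\|\le C\omega. \tag{6}$$

### B.1 The population dynamics and their perturbations

The first lemma is a standard argument for gradient-like systems, in the spirit of Conley (1978).

**Lemma B.1 (Perturbed descent).** *Let $X\subset\mathbb R^2$ be closed, let $S:X\to X$ be continuous, and let $V:X\to\mathbb R$ be continuous with compact sublevel sets. Suppose $V\circ S\le V$, with strict inequality outside a finite set $Z$. Let $\ell\notin V(Z)$ and $\rho>0$. Then there are $\zeta>0$ and $N$ with the following property. Every sequence in $X$ with $V(u_0)\le\ell$ and $\|u_{t+1}-S(u_t)\|\le\zeta$ stays in $\{V\le\ell\}$, and has $\operatorname{dist}(u_t,Z)\ge\rho$ for at most $N$ values of $t$.*

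*Proof.* By compactness, there is $\kappa>0$ such that $V(u)-V(S(u))\ge2\kappa$ whenever $V(u)\le\ell$ and $\operatorname{dist}(u,Z)\ge\rho$. Choose levels $\ell=\ell_0>\dots>\ell_N$ outside $V(Z)$, with gaps at most $\kappa$ and $\ell_N<\min V$.

On each nonempty set $\{V\le\ell_j\}$, the maximum of $V\circ S$ is strictly below $\ell_j$. So for small $\zeta$, the sequence cannot leave any of these sets after entering it. Also for small $\zeta$, each step with $\operatorname{dist}(u_t,Z)\ge\rho$ lowers $V$ by at least $\kappa$. Each such step therefore enters a new one of these sets. ∎

Let $\bar M(u):=\|u\|^2/\eta-\bar F(u)$. It is coercive, because $\eta<2/\lambda$ and $\phi$ is Lipschitz. Since $\bar F$ is strictly convex, Theorem 6 gives $\bar M(T(u))<\bar M(u)$ unless $T(u)=u$.

The map $u\mapsto(p,\|q\|)$ is $1$-Lipschitz. It reduces $\bar M$ and $T$ to a function and a map on a half-plane, and these do not depend on $d$. We apply Lemma B.1 and all compactness arguments in this half-plane. The resulting constants are therefore independent of $d$.

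**Lemma B.2 (Population dynamics).**

1. *The fixed points of $T$ form the set $Z=Z_0\cup\{\pm p_*w^*\}$, where $p_*>0$. The set $Z_0$ consists of the origin and at most one centered sphere in the range of $P$. On that sphere, $a_\perp=1$.*
2. *There is a closed ball $\mathcal B$ centered at $p_*w^*$ on which $p\ge p_*/2$, $\|\nabla T\|\le1-c$ and $|a_\perp|\le1-c$.*
3. *There are $\ell>\bar M(0)$, with $\ell\notin\bar M(Z)$, and $a_0\in(0,1]$ such that $a\ge a_0$ on $K:=\{\bar M\le\ell\}$.*
4. *Every orbit of $T$ that starts in $K$ with $p>0$ converges to $p_*w^*$.*

*Proof.* **Claim 1.** If $p\ne0$, then $a>a_\perp$. So a fixed point has $p=0$ or $q=0$. When $p=0$, $B$ is strictly decreasing in $\|q\|$, which gives $Z_0$.

When $q=0$, consider $\psi(p):=pA(pw^*)=\mathbb E[\xi\phi'(p\xi)]$. This function is odd and bounded. Its derivative $\mathbb E[\xi^2\phi''(p\xi)]$ is positive and strictly decreasing for $p>0$. Hence $A(pw^*)$ decreases strictly from $v/4$ to $0$. It equals $2/\eta-\lambda\in(0,v/4)$ at exactly one $p_*>0$.

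**Claim 2.** At $p_*w^*$, the symmetric matrix $\nabla T$ has eigenvalues $\eta(\lambda+\psi'(p_*))-1$ and $a_\perp$. Both $\psi'(p_*)$ and $B$ lie in $(0,A)$ at this point. So both eigenvalues lie in $(-1,1)$. The claim follows from Lipschitz continuity.

**Claim 3.** Let $u\ne0$ satisfy $\bar M(u)\le\bar M(0)$. By strict convexity,

$$\|u\|^2\le\eta\big(\bar F(u)-\bar F(0)\big)<\eta\langle\nabla\bar F(u),u\rangle\le(a(u)+1)\|u\|^2.$$

Together with $a(0)>1$, this shows that $a>0$ on $\{\bar M\le\bar M(0)\}$. By compactness, the same holds on a slightly larger sublevel set.

**Claim 4.** The orbit stays in $K$, so $p$ stays positive. By Lemma B.1 the orbit approaches $Z$, and hence its increments tend to zero. In the half-plane $Z$ is finite, so the orbit converges there.

The limit is not $-p_*w^*$, since $p>0$. It is not the origin, near which $a>1$ makes $p$ grow. It is not the sphere, near which $a\ge a_\perp>0$ makes $p/\|q\|$ nondecreasing. ∎

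By (6) and Lemma B.1, $u_t\in K$ for all $t$ once $\omega$ is small. The next lemma reduces both theorems to showing that $p_t$ reaches a positive constant.

**Lemma B.3 (After the escape).** *Fix $\bar p>0$ and let $\omega$ be small enough, depending on $\bar p$. If $p_{t_1}\ge\bar p$, then GD converges to a two-cycle, and $\theta(u_t)\le C\epsilon_n$ for all $t\ge t_1+C\ln n$.*

*Proof.* Let $\mathcal B'$ be the open ball concentric with $\mathcal B$ and of half its radius. It is invariant under $T$. By Lemma B.2 and compactness, some iterate $T^{N_1}$ maps $K\cap\{p\ge\bar p\}$ into $\mathcal B'$. Since $T$ is Lipschitz, (6) gives $u_{t_1+N_1}\in\mathcal B$.

For small $\omega$, both maps $T+\eta E\pm\eta b$ are contractions of $\mathcal B$ into itself. So $u_{2t}$ and $u_{2t+1}$ converge in $\mathcal B$. Thus $w_t$ converges to a cycle with one point in $\mathcal B$ and the other in $-\mathcal B$.

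Inside $\mathcal B$ we have $p_t\ge p_*/2$ and $\|q_{t+1}\|\le(1-c)\|q_t\|+2\eta\epsilon_n$. Since $\epsilon_n\ge n^{-1/2}$, the angle bound follows. ∎

### B.2 Proof of Theorem 1

**An auxiliary run.** Let $\tilde q_0:=0$ and

$$\tilde q_{t+1}:=\eta P\nabla F(\tilde q_t)-\tilde q_t+(-1)^t\eta b_\perp=T(\tilde q_t)+\eta PE(\tilde q_t)+(-1)^t\eta b_\perp.$$

This sequence is a function of $(y_i,z_i)_{i\le n}$ alone. Given these variables, the $\xi_i-\beta ry_i$ are independent, centered and sub-Gaussian. Decompose

$$\langle E(\tilde q_t),w^*\rangle=\frac1n\sum_i(\xi_i-\beta ry_i)\phi'(z_i^\top\tilde q_t)+\frac{\beta r}n\sum_iy_i\phi'(z_i^\top\tilde q_t).$$

Apply Hoeffding's inequality to the first term, with failure probability $2^{-t-2}\delta$ at time $t$. With probability at least $1-\delta/2$, for all $t\ge0$ its absolute value is at most

$$C\sqrt{(t+\ln(1/\delta))/n}\le C(t+1)\omega\beta.$$

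The second term is at most $C\beta\min\{1,\|\tilde q_t\|\}$ in absolute value. This uses $|\phi'(a)|\le\min\{1/2,|a|/4\}$ and $\|\frac1{4n}\sum_ix_ix_i^\top\|\le v/4+\epsilon_n$.

Both recursions are Lipschitz and start at zero, so $\|u_t\|+\|\tilde q_t\|\le C^t\omega$. Also, $\min\{1,C^t\omega\}\le C'(t+1)/\ln(1/\omega)$, as one sees by separating the cases $C^t\le\omega^{-1/2}$ and $C^t>\omega^{-1/2}$. Write $a_t:=a(u_t)$, and recall that $a$ is bounded and Lipschitz. We conclude that

$$|\langle E(\tilde q_t),w^*\rangle|+\beta\,|a(0)-a_t|\le\frac{C(t+1)\beta}{\ln(1/\omega)}\qquad\text{for all }t\ge0. \tag{7}$$

**Two recursions.** Define

$$m:=\frac{b_\parallel}{\lambda+v/4}\asymp\beta,\qquad\pi_t:=p_t+(-1)^tm,\qquad\Delta_t:=\|q_t-\tilde q_t\|.$$

Then $\pi_0=m$ and $\Delta_0=0$. Since $\eta b_\parallel=(a(0)+1)m$, equation (5) gives

$$\pi_{t+1}=a_t\pi_t+(-1)^t(a(0)-a_t)m+\eta\langle E(u_t),w^*\rangle.$$

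The map $E$ is $\epsilon_n$-Lipschitz, so (7) yields

$$\pi_{t+1}\ge a_t\pi_t-\frac{C(t+1)m}{\ln(1/\omega)}-\eta\epsilon_n(|p_t|+\Delta_t). \tag{8}$$

Next, let $\Lambda:=\max\{1,a_\perp\}$ and $\Lambda_t:=\Lambda(u_t)$. Expand $T(u_t)$ and $T(\tilde q_t)$ to first order around $q_t$. By Lemma A.1, $\nabla T$ is Lipschitz, $P\nabla T(q_t)w^*=0$, and $\|\nabla T(q_t)P\|\le\Lambda(q_t)\le\Lambda_t+C|p_t|$. Therefore

$$\Delta_{t+1}\le\Lambda_t\Delta_t+C(|p_t|+\Delta_t)^2+\eta\epsilon_n(|p_t|+\Delta_t). \tag{9}$$

**The signal grows faster than the discrepancy.** Since $v>1$, we have $a>a_\perp$ everywhere. Moreover $a(0)>1$, and $a_\perp=1$ on the sphere in $Z_0$. Hence $a>\Lambda$ on $Z_0$.

Choose $G>1$ and $\rho<p_*/2$ such that $a\ge G^2\Lambda$ within distance $\rho$ of $Z_0$. By Lemma B.1, at most $N$ iterates are at distance $\rho$ or more from $Z$. At every time we have $a_t/\Lambda_t\ge a_0/a(0)$. Put

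$$C_*:=\big(G^2a(0)/a_0\big)^N.$$

Let $\bar p\le p_*/8$ be a small constant, and let $t_1:=\inf\{t:\pi_t>2\bar p\}$. We may assume $m\le\bar p$. We claim that for every $t<t_1$,

$$\Delta_t\le\pi_t\qquad\text{and}\qquad\pi_{t+1}\ge a_t\pi_t/G. \tag{10}$$

Let $t<t_1$, and suppose (10) holds at all earlier times. For $k\le t$ we then have $0<\pi_k\le2\bar p$, so $|p_k|<p_*/2$. Thus all but at most $N$ of these $u_k$ are within $\rho$ of $Z_0$. It follows that for $j\le k\le t$,

$$\pi_k\ge\pi_j\prod_{i=j}^{k-1}\frac{a_i}G\ge\frac{G^{k-j}}{C_*}\,\pi_j\prod_{i=j}^{k-1}\Lambda_i. \tag{11}$$

Taking $j=0$ gives $\pi_k\ge mG^k/C_*$. In particular, $|p_k|\le(1+C_*)\pi_k$. Unrolling (9), and using (11) and $\Lambda_j\ge1$, we get

$$\Delta_t\le C(\bar p+\epsilon_n)\sum_{j<t}\pi_j\prod_{i=j+1}^{t-1}\Lambda_i\le C(\bar p+\epsilon_n)\,C_*\,\pi_t\sum_{j<t}G^{j-t}.$$

The constants here do not depend on $\bar p$ or $t$. So $\Delta_t\le\pi_t$, provided $\bar p$ and then $\omega$ are chosen small enough.

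Since $(t+1)m\le C\pi_t$, inequality (8) now gives

$$\pi_{t+1}\ge\Big(a_t-\frac{C}{\ln(1/\omega)}\Big)\pi_t\ge\frac{a_t\pi_t}{G}.$$

The last step uses $a_t\ge a_0$ and small $\omega$. This proves (10).

**Conclusion.** For $t<t_1$ we have $mG^t/C_*\le\pi_t\le2\bar p$. Hence $t_1\le C\ln(1/\beta)\le C\ln n$, and $p_{t_1}\ge2\bar p-m\ge\bar p$. Since $w_t=u_t$ for odd $t$, Lemma B.3 and (2) complete the proof. ∎

### B.3 Proof of Theorem 5

Take $U_t$ from Lemma A.3, and let $\pi_t:=\langle U_t,w^*\rangle$ and $\gamma_t:=\cos\theta(U_t)$. Put $\zeta:=\epsilon_n+\beta$. By enlarging the constant in the theorem, we may take both $\beta$ and $\zeta/\beta^{3/4}$ as small as we wish. Lemma A.3 gives

$$\|U_{t+1}-T(U_t)\|\le C\zeta\|U_t\|,\qquad\|U_t-u_t\|=\|w_\lambda\|\le C\zeta. \tag{12}$$

Since $v=1$, we have $(\lambda+1/4)w_\lambda=b-R(w_\lambda)$, where $\|R(w_\lambda)\|\le C\zeta\|b\|$ by (4). Together with (6), this gives

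$$\|U_0\|\ge c\beta,\qquad\gamma_0\ge c\beta/\zeta-C\zeta\ge2\beta^{1/4}.$$

Let $t_1:=\inf\{t:|\pi_t|>2\bar p\}$ for a small constant $\bar p$.

**The norm.** Recall that $u_t\in K$, and that $a=a_\perp$ when $p=0$. For small $\bar p$, we therefore have $a(U_t)\ge a_\perp(U_t)\ge a_0/2$ for all $t<t_1$. Near the origin, $a_\perp$ is bounded below by a constant larger than one.

By (12), there are constants $G>1$ and $\rho_1>0$, independent of $\bar p$, such that

$$\|U_{t+1}\|\ge\min\{G\|U_t\|,\rho_1\}\qquad\text{for }t<t_1.$$

Thus $\|U_t\|\ge\rho_1$ whenever $t_0\le t\le t_1$, where $t_0:=\lceil C\ln(1/\beta)\rceil$. We take $\bar p\le\rho_1/4$.

**The angle.** Let $t<t_1$ and $\gamma_t\ge0$. With $a$ and $a_\perp$ evaluated at $U_t$,

$$\cos\theta(T(U_t))=\gamma_t\Big(1-(1-\gamma_t^2)\big(1-a_\perp^2/a^2\big)\Big)^{-1/2}.$$

Lemma A.1 gives $1-a_\perp^2/a^2\ge(a-a_\perp)/a\ge c\pi_t^2$. Since $\|T(U_t)\|\ge a_0\|U_t\|/2$, the error in (12) changes the cosine by at most $C\zeta$. Hence

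$$\gamma_{t+1}\ge\gamma_t+c\,\gamma_t(1-\gamma_t^2)\pi_t^2-C\zeta.$$

For $t\le\min\{t_0,t_1\}$, this gives $\gamma_t\ge\gamma_0-C\zeta t_0\ge\beta^{1/4}$.

For $t_0\le t<t_1$, we have $\pi_t^2\ge\rho_1^2\gamma_t^2$ and $|\gamma_t|\le1/2$. Because $\zeta/\beta^{3/4}$ is small, induction gives

$$\gamma_{t+1}\ge\gamma_t+c\gamma_t^3.$$

Doubling from a value $\gamma$ thus takes $O(\gamma^{-2})$ steps. Summing over the doublings gives $t_1\le t_0+C\beta^{-1/2}$.

Since $\gamma_{t_1}>0$, we have $p_{t_1}\ge2\bar p-C\zeta\ge\bar p$. Lemma B.3 and (2) complete the proof. ∎

## C Lower bounds

### C.1 Proof of Theorem 3

The variable $4n\|b_\perp\|^2$ is $\chi^2$-distributed with $d-1$ degrees of freedom, and $d\ge C\ln(1/\delta)$. So with probability at least $1-\delta$, Lemma A.2 holds and

$$\|b_\perp\|\asymp\epsilon_n\asymp\sqrt{d/n}.$$

This event does not involve $\lambda$ or the stepsizes. On it, $\|b\|\le C(\beta+\epsilon_n)$ is as small as we wish. GD can be written as

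$$w_{t+1}=(I-\eta_tH)w_t+\eta_t\big(b-R(w_t)\big).$$

**The linear system.** Let $\mu:=\lambda+1/4$. For $0<x\le2-2\alpha$ we have $|1-x|\le1-\alpha x$. Hence $\|I-\eta_tH\|\le1-\alpha\eta_t\mu$. Define

$$\Gamma_t:=\frac1{\alpha\mu}\Big(1-\prod_{k<t}(1-\alpha\eta_k\mu)\Big)\le\frac4\alpha.$$

Consider any recursion $e_{t+1}=(I-\eta_tH)e_t+\eta_tf_t$ with $e_0=0$. By induction,

$$\|e_t\|\le\Gamma_t\max_{k<t}\|f_k\|. \tag{13}$$

Since $H$ commutes with $P$, this bound also holds separately along $w^*$ and on the range of $P$. The response to the constant input $f_k=b_\perp$ is $\mu^{-1}\big(1-\prod_{k<t}(1-\eta_k\mu)\big)b_\perp$. Its norm is at least $\alpha\Gamma_t\|b_\perp\|$.

**The remainder.** Write $w_t=p_tw^*+q_t$. We show by induction that $\|w_t\|\le2\Gamma_t\|b\|$ and $\|q_t\|\le2\Gamma_t\|b_\perp\|$. If these hold at time $k$, then (4) and $\epsilon_n\le C\|b_\perp\|$ give

$$\|R(w_k)\|\le C(\epsilon_n+\|b\|^2)\|b\|\le\|b\|,\qquad\|PR(w_k)\|\le C\|b\|\|b_\perp\|\le\frac\alpha2\|b_\perp\|.$$

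Then (13) closes the induction. By linearity, the same estimates give

$$\|q_t\|\ge\frac\alpha2\Gamma_t\|b_\perp\|,\qquad|p_t|\le\Gamma_t\big(|b_\parallel|+C(\beta+\epsilon_n^2)\big).$$

Therefore, for all $t\ge1$,

$$|\cot\theta(w_t)|\le C\Big(\beta\sqrt{\frac nd}+\sqrt{\frac dn}+\sqrt{\frac{\ln(1/\delta)}d}\Big). \tag{14}$$

The objective is convex and $(\lambda+v/4+\epsilon_n)$-smooth, and $w_\lambda$ exists by Lemma A.3. So GD with $\eta=\eta_{\rm crit}/2$ converges to $w_\lambda$, which is nonzero because $b\ne0$. Thus (14) holds for $w_\lambda$ too. Both claims now follow from (2). ∎

### C.2 Proof of Proposition 2

We use Fano's inequality and the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2).

For the first claim, reveal $s$ to the estimator. Given $s$, the feature is Gaussian with mean $rsw^*$ and covariance $I+(\sigma^2-1)w^*w^{*\top}$. So the Kullback–Leibler divergence between directions $w^*$ and $w'$ is at most $C\|w^*-w'\|^2$ per sample.

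Fix a unit vector $\nu_0$. Take at least $e^{cd}$ unit vectors $\nu_j\perp\nu_0$ at mutual distance at least $1/2$, and consider the directions $\sqrt{1-\rho^2}\,\nu_0+\rho\nu_j$. Let $\rho^2=c'\min\{1,d/n\}$ with $c'$ small. The pairwise divergences of the full samples are then at most $cd/4$. By Fano's inequality, for large $d$ and some $j$, the direction nearest to $\hat w$ is wrong with probability at least $1/2$. In that case $\theta(\hat w)\ge\rho/4$, and (2) applies.

For the second claim, replacing $w^*$ by $-w^*$ has the same effect on the law of $(x,y)$ as replacing $\beta$ by $-\beta$. The divergence per sample is therefore at most $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$. By the Bretagnolle–Huber inequality, any test between the two hypotheses errs with probability at least $e^{-4n\beta^2}/4$ under one of them. Apply this to the sign of $\langle\hat w,w^*\rangle$. ∎

## D Proof of Theorem 7

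Since $\mathbb E[s\mid x]=\tanh(r\xi/\sigma^2)$, we have

$$\mathbb Eb=\tfrac12\,\mathbb E\big[\beta(x)\tanh(r\xi/\sigma^2)\,x\big].$$

The variable $\xi\tanh(r\xi/\sigma^2)$ is nonnegative and has mean $r$, so $\mathbb Eb_\parallel\ge\beta r/2$. By enlarging the constant in the theorem, we may take $\epsilon_n$ as small as we wish. Then $b_\parallel\ge\beta r/4$ and $\|b\|\le C$.

**Above the threshold.** Here $\tau=(1+v)/2$ and $\eta\asymp n^{-1/2}\le\epsilon_n$. Also,

$$a=1+\eta(A-\tau/4),\qquad a_\perp=1+\eta(B-\tau/4).$$

Strong convexity gives $\|w_\lambda\|\le\|b\|/\lambda$. Stationarity then gives $\|\lambda w_\lambda-b\|\le C/\sqrt n$. Write the sequence of Lemma A.3 as $U_t=\pi_tw^*+Q_t$. We obtain $\pi_0\asymp n^{-1/2}$ and $\|Q_0\|\le C_1\pi_0$ for a constant $C_1\ge1$, together with

$$\|U_{t+1}-T(U_t)\|\le C\eta\epsilon_n\|U_t\|.$$

Since $T(U)=(1-\eta\tau/4)U+\eta\,\mathbb E[\phi'(x^\top U)x]$, we have $\|U_{t+1}\|\le(1-\eta/8)\|U_t\|+C\eta$. Thus $\|U_t\|\le C$ and $\|U_{t+1}-U_t\|\le C\eta$ for all $t$.

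Next, $0\le a_\perp\le1-\eta(v-1)/8$. Therefore

$$\|Q_{t+1}\|\le(1-c\eta)\|Q_t\|+C\eta\epsilon_n|\pi_t|. \tag{15}$$

In particular, $\|Q_t\|\le C\epsilon_n$ for all $t$.

Choose a constant $\bar p>0$ such that $A-\tau/4\ge(v-1)/16$ on the ball of radius $(1+C_1)\bar p$. Suppose $0<\pi_t\le\bar p$ and $\|Q_t\|\le C_1\pi_t$. Then $\pi_{t+1}\ge(1+c\eta)\pi_t$, and (15) gives $\|Q_{t+1}\|\le C_1\pi_{t+1}$. Hence $\pi_t$ exceeds $\bar p$ within $C\sqrt n\ln n$ steps.

Afterwards $\pi_t$ never falls below $\bar p/2$. Indeed, its increments are at most $C\eta$ in size. Whenever $\pi_t\in[\bar p/2,\bar p]$, we have $\|Q_t\|\le C\epsilon_n\le C_1\pi_t$, so $\pi_t$ increases.

For odd $t$ we have $w_t=U_t+w_\lambda$. Thus $\theta(w_t)\le C\epsilon_n$ from that time on, and (2) gives the claim.

**Below the threshold.** Fix a unit vector $\nu\perp w^*$. Let $\beta(x)=1$ if $\xi\,\nu^\top z>0$, and $\beta(x)=\beta$ otherwise. By symmetry,

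$$\langle\mathbb Eb,\nu\rangle=\frac{1-\beta}4\,\mathbb E\big|\tanh(r\xi/\sigma^2)\,\nu^\top z\big|=:3b_0>0.$$

Take $\epsilon_n\le b_0$. Then $\langle b-E(w),\nu\rangle\ge b_0$ and $\|b-E(w)\|\le C_2$ for all $w$, where $C_2$ is a constant.

Let $p_t:=\langle w_t,w^*\rangle$, $k_t:=\langle w_t,\nu\rangle$ and $\chi_t:=1-\eta(\lambda+B(w_t))$. The condition $\eta\le\eta_{\rm crit}/2$ gives $\chi_t\ge1-\eta(\lambda+A(w_t))\ge0$. Hence

$$k_{t+1}\ge\chi_tk_t+\eta b_0,\qquad|p_{t+1}|\le\chi_t|p_t|+\eta C_2.$$

By induction, $k_t>0$ and $|p_t|\le(C_2/b_0)k_t$ for all $t\ge1$.

At a minimizer, stationarity gives $(\lambda+B)k\ge b_0$ and $(\lambda+A)|p|\le C_2$. Since $A\ge B$, the same inequality holds there. In all cases $|\cot\theta|\le C_2/b_0$, and (2) completes the proof. ∎
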